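# A Simpler Proof of Population Guarantees for Simulation-Augmented Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-augmented generation answers a prompt on behalf of $m$ people by simulating $n$ of them and querying $k$ of the simulations. Its main guarantee is that a slate that is proportional for a random sample is approximately proportional for the whole population. We give a simpler proof of this theorem. The sample only has to be accurate on fewer than $k^2$ groups, which we obtain by keeping disjoint groups in order of diameter. The proof works in every metric space, keeps the original approximation, and lowers the sample size from $O(\varepsilon^{-2}\log(km/\delta))$ to $O(\varepsilon^{-2}\log(k/\delta))$. Bounds independent of $m$ previously required VC theory and depended on the dimension. The same argument also covers stratified samples and predicted embeddings.

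## 1. Introduction

An AI system that answers a contested question on behalf of a population must decide whom to consult. In *simulation-augmented generation* (SAGE), it keeps simulations of a random sample of people and queries a few of them for each prompt. The paper *Social Choice Foundations for Simulation-Augmented Generation* (Anonymous, 2026), which we call SCF, justifies this design through proportional clustering.

The main theorem of SCF, its Theorem 4.3, concerns a slate of $k$ viewpoints that is proportional for a uniform sample of size $\Omega(\varepsilon^{-2}\log(km/\delta))$. With probability at least $1-\delta$, every group with diameter at most $t$ and population share at least $\ell/k+\varepsilon$ then has $\ell$ representatives within distance $2t$. A companion result, its Theorem 4.2, allows the slate to be chosen from predicted embeddings.

A small sample cannot be accurate on every large group, since it entirely misses the group of unsampled people. The work in the proof is therefore **to find a few groups whose accuracy protects all the others**.

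### 1.1. Overview of Approach

How few such groups are enough? SCF uses $km$ of them. For each person and each $\ell$, it minimizes the diameter over all groups of a prescribed size that contain that person. We show that individual people need not be tracked.

**Sharing representatives.** Suppose a group $S$ overlaps a group $T$ whose diameter is no larger. By the triangle inequality, the representatives of $T$ also serve $S$, at twice the distance. One common member is enough.

**Keeping disjoint groups.** We can therefore list the large groups by diameter and discard each one that overlaps a group already kept. The survivors are disjoint and each holds more than a $1/k$ share of the population. So there are fewer than $k$ of them for each $\ell$, however large the population is.

### 1.2. Our Contributions

1. **A simpler proof of a stronger theorem.** We prove the population guarantee with a sample size that does not depend on $m$ or on the dimension (Theorem 4.1, proved in Appendix A.1).
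2. **One argument for three sampling bounds.** The same test groups give a bound independent of $k$ and a bound for stratified samples (Theorem 4.3). SCF gives a separate multi-page argument for each.
3. **A guarantee for the whole pipeline.** We combine sampling and prediction error in one statement (Theorem 4.4).

## 2. Related Work

**Proportionality under sampling.** The axiom we use is due to Aziz et al. (2024). Kellerhals & Peters (2024) and He et al. (2026) develop related metric axioms. Chen et al. (2019) prove a sampling theorem for proportionally fair clustering, with a bound that depends on the number of candidate centers. Kehne (2026) studies the sample complexity of proportionality in approval elections.

The closest work is SCF. We keep its overall plan of testing fixed groups, and its final use of the axiom and the triangle inequality. The arXiv paper of the same title (Kraiczy et al., 2026, Theorem 3) states a reward version with $n=\lceil\frac1{2\varepsilon^2}\ln\frac{2km}{\delta}\rceil$. We recover that statement as Corollary 4.2. Our comparisons of proofs refer to SCF.

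**Greedy packing.** Keeping disjoint sets in order of diameter is the classical idea behind the Vitali covering lemma. Versions of it underlie the density nets of Chan et al. (2006), the individually fair centers of Jung et al. (2020), and the greedy cohesive clustering of Caragiannis et al. (2024). Those papers use the idea to build a solution. We use it only in the analysis, to certify a sample for all proportional slates at once.

**Concentration.** We use the standard tail bound of Hoeffding (1963). SCF quotes Serfling's refinement and then weakens it to the same exponent. Appendix A.2 includes a short proof that follows Chvátal (1979).

## 3. Proportionality in the Viewpoint Space

Fix a prompt. Each person $i$ in a population $\mathcal M$ of size $m$ has a viewpoint $v_i$ in a metric space with distance $\Delta$. Viewpoints may coincide. In SCF, $v_i=\psi(o_i^*)$ is the embedding of the response of $i$, and $\Delta$ is Euclidean distance on the unit sphere in $\mathbb R^d$.

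A *group* is a nonempty set $S\subseteq\mathcal M$. Its diameter is $D(S)=\max_{i,j\in S}\Delta(v_i,v_j)$, and it is *$t$-cohesive* if $D(S)\le t$. A *slate* is a list of $k$ points of the space, counted with multiplicity.

Let $\mathcal N\subseteq\mathcal M$ be a sample of size $n$. As in SCF, $k\le n\le m$. A group $G\subseteq\mathcal N$ is *$\ell$-large* if $|G|\ge\ell n/k$.

**Definition 3.1** (Proportionally Representative Fairness; Aziz et al., 2024). A slate $X$ satisfies *PRF for $\mathcal N$* if, whenever $\ell\in[k]$ and $G\subseteq\mathcal N$ is $\ell$-large and $t$-cohesive, at least $\ell$ members $x$ of $X$ have $\min_{j\in G}\Delta(x,v_j)\le t$.

We also name the conclusion we want for the population.

**Definition 3.2** (Population Representation). A slate $X$ *$\varepsilon$-represents* $\mathcal M$ if, whenever $\ell\in[k]$ and $S\subseteq\mathcal M$ is $t$-cohesive with $|S|\ge(\ell/k+\varepsilon)m$, there is an $i\in S$ such that at least $\ell$ members of $X$ lie within distance $2t$ of $v_i$.

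This implies the conclusion of SCF's Theorem 4.3, which allows $i$ to vary with the member of $X$. Throughout, $\varepsilon,\delta\in(0,1)$.

## 4. A Few Disjoint Groups Certify the Sample

**Theorem 4.1** (Population Guarantees). *Let $\mathcal N$ be a uniformly random $n$-element subset of $\mathcal M$, where*
$$n\ge\frac1{2\varepsilon^2}\ln\frac{k^2}{\delta}.$$
*With probability at least $1-\delta$, every slate that satisfies PRF for $\mathcal N$ also $\varepsilon$-represents $\mathcal M$.*

Since $k\le m$, this contains SCF's Theorem 4.3, including the explicit bound $\frac1{2\varepsilon^2}\ln\frac{2km}\delta$ in its proof. For $k=10$ and $\varepsilon=\delta=0.05$, that bound asks for 5,128 simulations to represent 340 million people. Theorem 4.1 asks for 1,521, whatever the population size.

**Reward guarantees.** Suppose the viewpoints are unit vectors and person $i$ assigns reward $v_i^\top x$ to $x$. A set $R\subseteq\mathcal N$ of size $k$ satisfies *reward PJR+* if, for every $\ell\in[k]$, every $\ell$-large $G$ and every $c\in\mathcal N\setminus R$, at least $\ell$ agents $r\in R$ have
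$$\max_{j\in G}v_j^\top v_r\ge\min_{j\in G}v_j^\top v_c.$$

**Corollary 4.2** (Reward Version). *Sample as in Theorem 4.1. With probability at least $1-\delta$, the following holds for every $R$ satisfying reward PJR+ and every $\ell\in[k]$. If $|S|\ge(\ell/k+\varepsilon)m$ and all viewpoints in $S$ lie within angle $\beta$ of one unit vector, then some $i\in S$ has $v_i^\top v_r\ge\cos(\min\{\pi,4\beta\})$ for at least $\ell$ agents $r\in R$.*

**Other sampling bounds.** Given a partition of $\mathcal M$ into nonempty strata $P_1,\dots,P_s$, a sample is *stratified* if each $|\mathcal N\cap P_h|$ equals $n|P_h|/m$ rounded up or down.

**Theorem 4.3** (Sampling Variants). *The conclusion of Theorem 4.1 also holds in each of these cases.*

*(a) The sample is uniform and $n\ge\frac2{\varepsilon^2}\ln\frac2{\varepsilon^2\delta}$. Here the conclusion holds for all $k$ simultaneously.*

*(b) The sample is uniform among stratified samples of size $n$, and $n\ge\max\{\frac{2s}\varepsilon,\frac2{\varepsilon^2}\ln\frac{k^2}\delta\}$.*

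Thus the sample size can be made independent of $m$, $k$ and $d$ together. The counterpart of (a) is SCF's Theorem E.8, proved with the VC inequality, the Sauer–Shelah lemma and Jung's theorem. Its sample size grows linearly in $d$, and its distance factor $(1+\sqrt2)\sqrt{d/(d+1)}$ exceeds $2$ for $d\ge3$. The counterpart of (b) is SCF's Theorem E.3, proved with Stirling estimates for the multivariate hypergeometric distribution. We need none of these tools.

**Selecting before generating.** The *select-then-generate* procedure of SCF sees only proxies $u_i$ with $\Delta(u_i,v_i)\le\gamma$ for $i\in\mathcal N$. It runs the spatial expanding approval rule (SEAR, recalled in Appendix C) on the proxies and returns the true viewpoints of the $k$ selected agents.

**Theorem 4.4** (Guarantees from Proxies). *Let $X$ be the slate returned by select-then-generate.*

*(a) If $G\subseteq\mathcal N$ is $\ell$-large and its proxies have diameter at most $t$, then at least $\ell$ members $x$ of $X$ have $\min_{j\in G}\Delta(x,v_j)\le t+2\gamma$.*

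*(b) If $\mathcal N$ is sampled as in Theorem 4.1, then with probability at least $1-\delta$, $X$ satisfies Definition 3.2 with $2t+4\gamma$ in place of $2t$.*

Part (a) is SCF's Theorem 4.2, with cohesion measured among the proxies as in its proof. This reading matters. Example C.2 shows that the bound $t+2\gamma$ can fail when cohesion is measured among the true viewpoints.

## 5. Discussion

The population guarantee reduces to the fact that fewer than $k$ disjoint groups can each hold more than a $1/k$ share. This fact replaces the $km$ person-by-person optimizers in SCF and removes the population size from the bound.

**Limitations.** SCF's proof for uniform samples is already short, so the saving in length on that theorem alone is modest. The larger saving is that a second, geometric proof is no longer needed to remove $m$. We do not recover SCF's factors below $2$ in dimensions one and two, or its lossless transfer for groups cut out by balls. As in SCF, the guarantees concern one fixed prompt.

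**Future work.** We do not know whether the $\ln(1/\varepsilon)$ term in Theorem 4.3(a) is necessary.

## A. Proof of the Population Guarantee

### A.1. Uniform Sampling without Replacement

**Lemma A.1** (Hoeffding, 1963). *If $T$ is a fixed group with $|T|\ge pm$ and $\mathcal N$ is a uniform $n$-element sample, then $\Pr\big(|T\cap\mathcal N|<(p-\varepsilon)n\big)\le e^{-2n\varepsilon^2}$.*

**Theorem 4.1** (restated). *If $\mathcal N$ is a uniform sample of size $n\ge\frac1{2\varepsilon^2}\ln\frac{k^2}\delta$, then with probability at least $1-\delta$, every slate that satisfies PRF for $\mathcal N$ also $\varepsilon$-represents $\mathcal M$.*

*Proof.* For $p>0$, list the groups of size at least $pm$ in order of nondecreasing diameter, and keep each one that is disjoint from all those kept before it. The kept family $\mathcal T(p)$ does not depend on the sample. It has at most $1/p$ members, by disjointness.

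Call the sample *good* if $T\cap\mathcal N$ is $\ell$-large for every $\ell\in[k]$ and every $T\in\mathcal T(\ell/k+\varepsilon)$. These are fewer than $k^2$ conditions. By Lemma A.1, the sample is good with probability at least $1-k^2e^{-2n\varepsilon^2}\ge1-\delta$.

Take a good sample, a PRF slate $X$, and a $t$-cohesive group $S$ with $|S|\ge(\ell/k+\varepsilon)m$. Either $S$ was kept, or it meets a group kept earlier. In both cases it shares a member $i$ with a $t$-cohesive $T\in\mathcal T(\ell/k+\varepsilon)$. PRF applied to $T\cap\mathcal N$ gives $\ell$ members of $X$, each within $t$ of a viewpoint in $T$ and hence within $2t$ of $v_i$. ∎

### A.2. The Tail Bound

We include the classical proof of Lemma A.1 for completeness.

*Proof.* Let $q=1-|T|/m$ and $Z=|\mathcal N\setminus T|$, and draw the sample one person at a time. Any $j$ specified draws all avoid $T$ with probability $\binom{qm}{j}/\binom mj\le q^j$. Hence $\mathbb E\binom Zj\le\binom njq^j$, and for $\lambda\ge0$,
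$$\mathbb E\,e^{\lambda Z}=\sum_{j=0}^n(e^\lambda-1)^j\,\mathbb E\binom Zj\le(1-q+qe^\lambda)^n.$$
The function $g(\lambda)=\ln(1-q+qe^\lambda)$ has $g(0)=0$, $g'(0)=q$ and $g''=g'(1-g')\le1/4$. Since $\mathbb EZ=qn$, it follows that
$$\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le e^{n\lambda^2/8}.\tag{1}$$
The event in the lemma implies $Z-\mathbb EZ>\varepsilon n$. Markov's inequality with $\lambda=4\varepsilon$ bounds its probability by $e^{-2n\varepsilon^2}$. ∎

## B. Additional Details for Section 4

### B.1. Reward Guarantees

*Proof of Corollary 4.2.* Let $\Delta$ be the angle between unit vectors. This is a metric, and reward is its cosine.

We first check that $(v_r)_{r\in R}$ satisfies PRF, using the same case split as SCF's Proposition C.2. Let $G$ be $\ell$-large and $t$-cohesive. If $G\subseteq R$, its own $|G|\ge\ell n/k\ge\ell$ members represent it. Otherwise, reward PJR+ with any $c\in G\setminus R$ gives $\ell$ representatives, each within angle $t$ of a member of $G$.

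The group $S$ is $2\beta$-cohesive, so Theorem 4.1 gives $\ell$ representatives within angle $\min\{\pi,4\beta\}$ of one of its members. ∎

### B.2. A Bound Independent of $m$, $k$ and $d$

*Proof of Theorem 4.3(a).* Let $p$ range over the multiples of $\varepsilon/2$ in $[\varepsilon,1]$. There are at most $2/\varepsilon$ such values, and each $\mathcal T(p)$ has at most $1/\varepsilon$ members. By Lemma A.1, with probability at least $1-2\varepsilon^{-2}e^{-n\varepsilon^2/2}\ge1-\delta$,
$$|T\cap\mathcal N|\ge(p-\varepsilon/2)n\qquad\text{for all these }p\text{ and all }T\in\mathcal T(p).$$

Given $k$, $\ell$ and a group $S$ as in Definition 3.2, round $|S|/m$ down to a multiple $p$ of $\varepsilon/2$. Then $p\in[\varepsilon,1]$ and $p-\varepsilon/2\ge\ell/k$. So $T\cap\mathcal N$ is $\ell$-large for every $T\in\mathcal T(p)$, and the last paragraph of the proof of Theorem 4.1 applies with $\mathcal T(p)$. ∎

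### B.3. Stratified Sampling

*Proof of Theorem 4.3(b).* It suffices to show that the sample is good with probability at least $1-\delta$. Condition on the counts $n_h=|\mathcal N\cap P_h|$. The sets $\mathcal N\cap P_h$ are then independent uniform samples of their strata. Multiplying (1) over the strata shows that (1) still holds for $Z=|\mathcal N\setminus T|$.

Let $T\in\mathcal T(\ell/k+\varepsilon)$. Since $n_h\ge n|P_h|/m-1$ and $s\le\varepsilon n/2$,
$$\mathbb E|T\cap\mathcal N|=\sum_h n_h\frac{|T\cap P_h|}{|P_h|}\ge\frac{n|T|}m-s\ge\Big(\frac\ell k+\frac\varepsilon2\Big)n.$$
By (1) and Markov's inequality with $\lambda=2\varepsilon$, the set $T\cap\mathcal N$ fails to be $\ell$-large with probability at most $e^{-n\varepsilon^2/2}$. For every choice of counts, the total failure probability is thus at most $k^2e^{-n\varepsilon^2/2}\le\delta$. ∎

## C. Selection from Predicted Embeddings

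The version of SEAR in SCF gives each sampled agent a budget of $1$ and runs for $k$ rounds. In each round, it considers balls centered at agents with positive budget, and finds one of least radius that contains total budget at least $n/k$. Ties are broken by label. The center is selected, and the agents in the ball pay $n/k$ in total, nearest first.

The next lemma is known (Aziz et al., 2024). We give the usual budget argument for this version of the rule.

**Lemma C.1.** *SEAR satisfies PRF with respect to its input points.*

*Proof.* Let $G$ be $\ell$-large, with input points of diameter at most $t$. All budget is eventually spent and each round costs $n/k$, so $G$ makes a positive payment in at least $\ell$ rounds.

At the start of each of the first $\ell$ such rounds, $G$ still holds at least $n/k$. The ball of radius $t$ around any member with positive budget contains $G$, so the winning radius is at most $t$. The selected center is therefore within $t$ of a paying member of $G$. ∎

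*Proof of Theorem 4.4.* For (a) we argue as SCF does. Lemma C.1 gives $\ell$ selected agents $r$, each with $\Delta(u_r,u_j)\le t$ for some $j\in G$. Then $\Delta(v_r,v_j)\le\gamma+t+\gamma$.

For (b), take a good sample, and choose $T$ and $i\in S\cap T$ as in the proof of Theorem 4.1. The group $T\cap\mathcal N$ is $\ell$-large, and its proxies have diameter at most $t+2\gamma$. By (a), there are $\ell$ members of $X$, each within $t+4\gamma$ of a viewpoint in $T$ and hence within $2t+4\gamma$ of $v_i$. ∎

**Example C.2.** Let $n=4$ and $k=2$, and fix a small $\theta>0$. On the unit circle, give agents $1,2,3,4$ proxies at angles $-3\theta,3\theta,-\theta,\theta$ and true viewpoints at angles $-4\theta,4\theta,0,0$. The prediction error is $\gamma=2\sin(\theta/2)$.

All eligible radii tie in both rounds, so SEAR selects agents $1$ and $2$. The group $\{3,4\}$ is $1$-large and has true diameter $0$. Its distance to the returned slate is $2\sin2\theta=(4-o(1))\gamma$ as $\theta\to0$. Thus, when cohesion is measured among true viewpoints, the additive error $4\gamma$ cannot be replaced by a smaller multiple of $\gamma$.
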